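# Which route networks force weighted proration in airlines problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergantiños and Lorenzo (2025) derive weighted proration of airline fares from four axioms that do not mention weights. We ask on which route networks this conclusion holds when the possible itineraries are those that visit no airport twice. We consider connected networks in which every route is flown in both directions. Our first result lists all the networks without a cut airport on which the conclusion fails. For every network with $n$ airports and at least $n+3$ routes, we then describe all the rules satisfying the axioms and count their parameters. On these networks the axioms force weights if and only if no airport separates the network into three or more parts and there is no "dead-end triangle". The bound $n+3$ is sharp. Finally, if itineraries have at most three legs, the axioms fail to force weights as soon as some airport has three routes.

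## 1 Introduction

When a ticket involves several airlines, its price has to be divided among them. The International Air Transport Association (IATA) gives each leg a weight and divides the price in proportion to these weights. Bergantiños and Lorenzo (2025) offer a foundation for this practice. Their Theorem 1 states that additivity, null airline, independence of other airlines, and ratio preservation characterize the weighted flights rules.

Their proof compares a fixed flight with every other flight through an itinerary that begins with the former and ends with the latter. Such an itinerary may have to pass through an airport twice. Their definition of a path allows this, but a passenger going from an origin to a destination would rarely do it. Once these itineraries are excluded, some flights can be compared only indirectly, and the indirect comparisons may disagree. Whether they can disagree depends on the route map.

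In this paper we ask which route maps make the four axioms force weights, and what else the axioms allow on the other maps. We assume that the network is connected and that every route is flown in both directions. Except in Section 7, every path without repeated airports is a possible itinerary.

We first study networks without a cut airport, that is, an airport whose removal disconnects the network. The axioms force weights on all of them except the triangle and three explicit families (Theorem 5). An exception with $n$ airports has at most $n+2$ routes.

We then study arbitrary networks with at least $n+3$ routes. The axioms characterize a larger family of rules, in which the weights are corrected by factors attached to certain connections at cut airports. We give a closed formula for the number of additional parameters (Theorem 8) and identify the networks for which it is zero (Corollary 9). For instance, a hub of a well-connected core that is the only gateway to $\ell$ regional airports, each served by a single route, contributes $\ell(\ell-1)$ parameters.

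Finally, we show that itineraries with at most three legs do not suffice on any network in which some airport has three routes, including the complete network (Proposition 11).

### 1.1 Related literature

The model and the axioms are those of Bergantiños and Lorenzo (2025). Shan and Chu (2026) characterize weighted proportional toll sharing for simple routes in general highway networks. Their weights are part of the data, whereas we ask whether weights exist.

Ratio preservation is a form of Luce's (1959) independence of irrelevant alternatives, with itineraries in the role of menus. On a restricted collection of menus this property is known to be insufficient for the existence of weights. Stronger cycle or product conditions are given by Ahumada and Ülkü (2018), Echenique and Saito (2019), Alós-Ferrer and Mihm (2025), and Rodrigues-Neto *et al.* (2025). We keep the original axiom and vary the network.

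The closest general result is due to Biesel *et al.* (2025). They show that pairwise compatibility of probability distributions guarantees a common prior exactly when the first cohomology of an overlap complex vanishes. Our passage to logarithms of ratios is the same idea. The number $\delta(G)$ defined below is the first Betti number of the complex whose faces are the sets of legs contained in an itinerary. Our contribution is to compute this number from the network.

For the complete network, this complex is the cycle-free chessboard complex. Vrećica and Živaljević (2009) prove that it is simply connected when $n\ge5$, so that case of Theorem 5 follows from earlier work. Ko and Park (2012) and Harrison *et al.* (2014) express the first homology of a different object, the configuration space of a graph, in terms of connectivity and planarity. From that literature we borrow the idea of attaching a number to three edges at a vertex and comparing such numbers across theta subgraphs. Our proofs need only basic facts on blocks, ears, and Menger's theorem (Diestel, 2017).

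Section 2 gives an example. Sections 3 and 4 present the model and the axioms. Section 5 treats networks without cut airports, Section 6 allows cut airports, Section 7 considers short itineraries, and Section 8 concludes.

## 2 Proration at a hub

**Example 1.** A hub $h$ is linked to three airports $a,b,c$, and there are no other routes. On the itineraries $ahb$, $bhc$, and $cha$, give two thirds of the price to the first leg and one third to the second. On the three opposite itineraries, give one third to the first leg and two thirds to the second. A direct ticket goes to its operator.

Different itineraries never have two legs in common, so this rule satisfies ratio preservation. It also satisfies the other three axioms. If it came from weights $w$, the first three itineraries would give
$$w_{ah}w_{bh}w_{ch}=8\,w_{ha}w_{hb}w_{hc}.$$
The opposite itineraries would give the same equation with $1/8$ in place of $8$. Hence no weights exist.

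## 3 The model

A **network** $G$ is a finite connected simple graph with $n\ge3$ vertices (airports) and $m$ edges (routes). A route $\{a,b\}$ gives two **legs**, $ab$ and $ba$, and $E$ is the set of legs. Paths and cycles do not repeat airports, and their length is their number of routes. An **itinerary** is a directed path with at least one leg. A return ticket is treated as two itineraries.

A flight is a pair $(e,i)$, where $e$ is a leg and $i$ is an airline. An **airlines problem** on $G$ is a tuple $A=(N,F,M,(f^j,p^j)_{j\in M})$, where:

- $N$ and $M$ are finite sets of airlines and passengers, drawn from infinite sets of potential airlines and passengers.
- $F\subseteq E\times N$ is the set of flights. Every leg and every airline in $N$ appears in some flight.
- Passenger $j$ follows an itinerary and pays $p^j>0$. The set $f^j\subseteq F$ consists of one flight for each leg of that itinerary.

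We write $f_i^j$ for the flights in $f^j$ operated by $i$. For $T\subseteq M$, the problem $A_{|T}$ keeps only the passengers in $T$.

The network is fixed. A **rule** assigns to every problem on $G$ a vector $R(A)\in\mathbb R_+^N$ with sum $\sum_jp^j$. Given positive weights $w=(w_e)_{e\in E}$, the **weighted flights rule** is
$$W_i^w(A)=\sum_{j\in M}\frac{\sum_{(e,i)\in f_i^j}w_e}{\sum_{(e,i')\in f^j}w_e}\,p^j .$$

We need a wider class of rules. A **connection** at $v$ is a two-leg itinerary $avc$. Let $t$ be a real function on connections. The **value** $t(P)$ of an itinerary or directed cycle $P$ is the sum of $t$ over its connections. A single leg has value zero. The rule $R^t$ divides the price of each itinerary $e_1\cdots e_s$ among its legs in proportion to the numbers
$$\exp t(e_1\cdots e_k),\qquad k=1,\dots,s,$$
and pays each part to the airline that carries the passenger on that leg.

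We call $t$ a **gradient** if $t(avc)=\varphi(vc)-\varphi(av)$ for some $\varphi:E\to\mathbb R$. In that case $R^t=W^w$ with $w=\exp\varphi$. Two-leg itineraries flown by two airlines recover $t$ from $R^t$. Hence $R^t$ is a weighted flights rule if and only if $t$ is a gradient.

We call $t$ **coherent** if there is an antisymmetric function $r$ on pairs of legs such that
$$t(P)=r(e,g)\quad\text{whenever the itinerary $P$ begins with $e$ and ends with $g$.}$$
We use $r$ only for legs lying on a common itinerary. Any three legs of one itinerary satisfy $r(e,g)+r(g,g')=r(e,g')$.

Gradients are coherent. We define $\delta(G)$ as the dimension of the space of coherent functions modulo gradients.

## 4 Axioms

We use the following axioms of Bergantiños and Lorenzo (2025).

**Additivity.** For every $T\subseteq M$, $R(A)=R(A_{|T})+R(A_{|M\setminus T})$.

**Null airline.** An airline that carries no passenger receives zero.

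**Independence of other airlines.** Let $A^\sigma$ be obtained by reassigning each flight $(e,k)$, with its passengers, to an airline $\sigma(e,k)$. Flights that become identical are merged, and airlines left without flights disappear. If airline $i$ keeps all its flights and receives no others, then $R_i(A^\sigma)=R_i(A)$.

**Ratio preservation.** If $f_i^j=f_i^{j'}\ne\varnothing$ and $f_{i'}^j=f_{i'}^{j'}\ne\varnothing$, then
$$\frac{R_i(A_{|\{j\}})}{R_{i'}(A_{|\{j\}})}=\frac{R_i(A_{|\{j'\}})}{R_{i'}(A_{|\{j'\}})}.$$
We read this axiom as requiring the ratios to be defined. Thus an airline receives a positive amount from each passenger it carries.

We say that $G$ **forces weights** if every rule on $G$ satisfying the four axioms is a weighted flights rule. The next proposition turns this into a linear question.

**Proposition 1.** *A rule satisfies the four axioms if and only if it equals $R^t$ for a coherent $t$. Hence $G$ forces weights if and only if $\delta(G)=0$.*

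**Proof.** Every $R^t$ satisfies the first three axioms. If $t$ is coherent, the ratio of the share of $g$ to that of $e$ is $\exp r(e,g)$ on every itinerary containing both. This gives ratio preservation.

Conversely, let $R$ satisfy the axioms. By additivity, it suffices to consider a problem $A$ with one passenger $j$. Fix distinct airlines $(i_e)_{e\in E}$, and let $F^0=\{(e,i_e):e\in E\}$.

Take the airlines of $A$ one at a time, and give their flights to distinct new airlines, different from all the $i_e$. At each step the other airlines are unaffected, so the successors of $i$ jointly receive $R_i(A)$. By null airline, the operators of unused flights now receive zero.

Next take the legs one at a time, and give all flights on $e$ to $i_e$. By the same argument, $i_e$ receives the total of the airlines it replaces. We reach a problem $A^0$ with flights $F^0$, and
$$R_i(A)=\sum_{(e,i)\in f_i^j}R_{i_e}(A^0).$$

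Now apply ratio preservation to two-passenger problems with flights $F^0$. If the itinerary contains $e$ and $g$, the ratio $R_{i_g}(A^0)/R_{i_e}(A^0)$ is positive and does not depend on the passenger's name, price, or other legs. (Two records with the same name are compared through a passenger with another name.) Let $r(e,g)$ be its logarithm, and put $t(avc)=r(av,vc)$. Then $t$ is coherent and $R=R^t$. ∎

If $t$ is coherent, so is the function $avc\mapsto t(cva)$. Every statement about coherent functions therefore has a **mirror** version, in which all directions are reversed.

**Proposition 2.** *Let $t$ be coherent.*

*(a) Every directed cycle of length at least four has value zero.*

*(b) Let $H$ be a connected subgraph that is not a cycle, and let $v\in H$ be such that $H-v$ is connected. Suppose that every itinerary in $H$ starting at $v$ has value zero. If $a\notin H$ is adjacent to $v$, then $t(avc)$ is the same for all neighbors $c$ of $v$ in $H$.*

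**Proof.** (a) Take two legs $e,g$ of the cycle with no common airport. The portions from $e$ to $g$ and from $g$ to $e$ are itineraries. The value of the cycle is thus $r(e,g)+r(g,e)=0$.

(b) Let $c,c'$ be two neighbors, and let $Q$ be a shortest path between them in $H-v$. If $Q$ misses an airport of $H-v$, there is a leg $yz$ of $H-v$ with $y\in Q$ and $z\notin Q$. Following $Q$, we obtain itineraries $avc\cdots yz$ and $avc'\cdots yz$. They have the same first and last legs, so $t(avc)=t(avc')$.

Otherwise $H-v=Q$. Since $H$ is not a cycle, $v$ has a neighbor $c''$ interior to $Q$. The previous case applies to the pairs $c,c''$ and $c'',c'$. ∎

## 5 Networks without cut airports

In this section $G$ is 2-connected, that is, it has no cut airport. We call $G$ **exceptional** if it is one of the following.

- A **triangle**.
- A **theta**: two airports, called its ends, joined by three internally disjoint paths.
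- A **pyramid**: a triangle and a further airport, the apex, joined to the three corners by paths of positive length that meet only at the apex. These paths are the spokes.
- A **winged triangle**: a triangle together with two paths of length at least two that join different pairs of corners. Their interiors are disjoint from each other and from the triangle.

For distinct neighbors $a,b,c$ of $v$, define the **twist**
$$\eta_v(a,b,c)=t(avb)+t(bvc)+t(cva)-t(bva)-t(cvb)-t(avc).$$
It changes sign when two arguments are exchanged. It does not change when a gradient is subtracted from $t$.

We use the following notation whenever $u$ and $v$ are joined by internally disjoint paths $P_i$. We first subtract a gradient so that $t$ vanishes on the connections inside each $P_i$, in both directions. Then $\alpha_{ij}$ is the value of the connection from $P_i$ to $P_j$ at $v$, and $\beta_{ij}$ is the corresponding value at $u$. The cycle that goes from $u$ to $v$ along $P_i$ and returns along $P_j$ has value $\alpha_{ij}+\beta_{ji}$.

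**Proposition 3.** *Let $t$ be coherent.*

*(a) Suppose that all directed cycles of a theta subgraph have value zero. Then the twists at its two ends are equal, when both are computed in the order $P_1,P_2,P_3$. If they are zero, $t$ is a gradient on the theta.*

*(b) Suppose that $u$ and $v$ are joined by four internally disjoint paths. Then every directed cycle formed by two of them has value zero, and $t$ is a gradient on the theta formed by some three of them.*

**Proof.** (a) We have $\beta_{ji}=-\alpha_{ij}$. Thus both twists equal
$$\eta=\alpha_{12}+\alpha_{23}+\alpha_{31}-\alpha_{21}-\alpha_{32}-\alpha_{13}.$$
The six equations $\alpha_{ij}=\psi_j-\phi_i$ link six unknowns in a single cycle, and they are solvable exactly when $\eta=0$. Given a solution, put $\varphi=\phi_i$ on the legs of $P_i$ directed toward $v$, and $\varphi=\psi_i$ on those directed toward $u$. Then $t$ is the gradient of $\varphi$ on the theta.

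(b) Let $P_0$ be a shortest of the four paths. The others, $P_1,P_2,P_3$, have length at least two. By Proposition 2(a), $\beta_{ji}=-\alpha_{ij}$ for $i,j\ge1$.

Let $\{i,j,k\}=\{1,2,3\}$. Consider the two itineraries that begin with the leg of $P_i$ entering $v$, go to $u$ along $P_0$ or along $P_j$, and end with the leg of $P_k$ leaving $u$. They give
$$\alpha_{i0}+\beta_{0k}=\alpha_{ij}-\alpha_{kj}.\tag{1}$$
Add (1) for $(i,k)=(1,2),(2,3),(3,1)$, and subtract it for the three opposite pairs. We obtain $0=-2\eta$, so (a) applies.

Finally, let $\gamma_i=\alpha_{i0}+\beta_{0i}$. Adding (1) for $(i,k)$ and $(k,i)$ gives $\gamma_i+\gamma_k=0$ for all three pairs. Hence every $\gamma_i$ is zero. The mirror argument handles the opposite cycles. ∎

Proposition 2(a) says nothing about triangles. We treat them next.

**Proposition 4.** *If $G$ is 2-connected and not exceptional, then every coherent $t$ gives value zero to every directed cycle.*

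**Proof.** Suppose that a directed triangle $T$ has nonzero value. Each component of $G-T$ is adjacent to at least two corners. We prove three claims about these components.

*No component contains a cycle or has two routes to the same corner.* Otherwise, we can label the corners $h,u,x$ and find a cycle $C$ avoiding $u$ and $x$, together with disjoint paths from $k\in C$ to $h$ and from $z\in C$ to $u$. These paths meet $C$ only at their starts and $T$ only at their ends. If the component contains a cycle, this is Menger's theorem. If it has two routes to $h$, take $C$ through these routes, put $k=h$, and join $C-h$ to another corner through the component.

Let $y\ne k$ be a neighbor of $z$ on $C$, and let $g=yz$. Then
$$xuh\cdots k\cdots yz,\qquad yz\cdots k\cdots hxu,\qquad yz\cdots uhx$$
are itineraries. They give, respectively,
$$t(xuh)=r(g,uh)-r(g,xu),\quad t(hxu)=r(g,xu)-r(g,hx),\quad t(uhx)=r(g,hx)-r(g,uh).$$
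The sum is zero. By the mirror argument, both orientations of $T$ have value zero, a contradiction.

*No two components are adjacent to the same two corners.* Otherwise these corners are joined by four internally disjoint paths, two of which form $T$. This contradicts Proposition 3(b).

*There are at most two components.* Otherwise, by the previous claim, there are three, and they provide a detour for each side of $T$. Choosing the side or its detour in each position gives eight cycles, oriented like $T$. Each connection on these cycles depends on at most two of the three choices. Hence the sum of the eight values, with signs given by the parity of the number of detours, is zero. Seven of the values vanish by Proposition 2(a), so $t(T)=0$, a contradiction.

By the first claim, a component together with its routes to $T$ is a tree whose leaves are two or three corners. With no component, $G$ is a triangle. With one, it is a theta or a pyramid. With two, the second claim shows that it is a winged triangle. In every case $G$ is exceptional. ∎

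We now present our first main result.

**Theorem 5.** *A 2-connected network forces weights if and only if it is not exceptional.*

**Proof.** Assume first that $G$ is not exceptional, and let $t$ be coherent. By Proposition 4, all directed cycles have value zero. If $G$ is a cycle, it follows at once that $t$ is a gradient. Otherwise $G$ properly contains a theta.

An *ear* of a subgraph $H$ is a path with distinct ends in $H$ that has no other airport and no route in $H$. Every proper 2-connected subgraph of $G$ has an ear, and adding the ear preserves 2-connectivity.

*Step 1: $t$ is a gradient on some theta.* Take a theta with ends $u,v$ and paths $P_1,P_2,P_3$, and an ear $Q$ of it. If $Q$ joins $u$ and $v$, apply Proposition 3(b). Otherwise we may assume that $Q$ starts at an interior airport $y$ of $P_1$. By Proposition 3(a), it suffices to find a theta with zero twist. There are three cases.

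(i) $Q$ has length at least two. Then $y$ has a neighbor $z$ outside the theta. We may assume that $P_2$ has length at least two. Let $\lambda_u$ and $\lambda_v$ be the values of the connections from $zy$ into $P_1$, toward $u$ and toward $v$.

Starting with $zy$, we can reach the leg of $P_2$ leaving $u$ directly along $P_1$, or through $v$ and $P_3$. The same holds with $u$ and $v$ exchanged. Therefore
$$\lambda_u+\beta_{12}=\lambda_v+\alpha_{13}+\beta_{32},\qquad \lambda_v+\alpha_{12}=\lambda_u+\beta_{13}+\alpha_{32}.$$
Adding these equations and using $\beta_{ji}=-\alpha_{ij}$ gives $\eta=0$.

(ii) $Q$ is a single route with both ends on $P_1$. Replace the portion of $P_1$ between these ends by $Q$. The discarded portion is an ear of the new theta, to which (i) applies.

(iii) $Q$ is a single route ending in the interior of $P_2$ or $P_3$. The theta and $Q$ then form a subdivision of $K_4$. Draw it in the plane, and compute the twist at each of its four airports of degree three in clockwise order.

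Any two of these airports are the ends of a theta in the drawing. The clockwise order of its three paths at one end is the reverse of their clockwise order at the other. By Proposition 3(a), any two of the four twists add up to zero. Hence all of them are zero.

*Step 2: adding an ear.* Let $H$ be a 2-connected subgraph, not a cycle, on which $t$ is a gradient. Let $Q$ be an ear from $x$ to $y$. We show that $t$ is a gradient on $H\cup Q$.

Subtracting a gradient, we may assume that $t$ vanishes on $H$ and inside $Q$. For neighbors $a$ of $x$ and $b$ of $y$ in $H$, let $\lambda(a)$ be the value of the connection from $ax$ into $Q$, and let $\kappa(b)$ be the value of the connection from $Q$ into $yb$.

It suffices to find a constant $\gamma$ with $\lambda\equiv\gamma$ and $\kappa\equiv-\gamma$. These values are then produced by putting $\varphi=\gamma$ on the legs of $Q$ directed toward $y$ and $\varphi=0$ on $H$. The opposite direction of $Q$ is treated in the same way.

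If $Q$ has length at least two, Proposition 2(b) and its mirror show that $\kappa$ and $\lambda$ are constant. A cycle through $Q$ shows that their sum is zero.

Now let $Q$ be a single route. Each component $D$ of $H-\{x,y\}$ contains neighbors of both $x$ and $y$. For such neighbors $a,b\in D$, possibly equal, the cycle $xyb\cdots ax$ gives $\lambda(a)+\kappa(b)=0$. Thus $\lambda=\gamma_D$ and $\kappa=-\gamma_D$ on $D$, for some constant $\gamma_D$. It remains to compare two components $D$ and $D'$.

If there is a third component, take $a\in D$ and $b\in D'$. Compare $axyb$ with an itinerary $ax\cdots yb$ through the third component, which has value zero. This gives $\gamma_D=\gamma_{D'}$.

Suppose that there are exactly two components. Since $H$ is not a cycle, we may assume that the subgraph of $H$ induced by $D\cup\{x,y\}$ is not a path from $x$ to $y$. A shortest path $S=xa\cdots y$ in this subgraph then misses an airport of $D$. Hence some $z\in D\setminus S$ is adjacent to an interior airport $s$ of $S$. For $b\in D'$ adjacent to $y$, compare the itineraries $zs\cdots axyb$ and $zs\cdots yb$, which follow $S$ in opposite directions. They give $\lambda(a)+\kappa(b)=0$, so again $\gamma_D=\gamma_{D'}$.

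Starting from Step 1 and adding ears, we conclude that $t$ is a gradient on $G$.

*Step 3: the exceptional networks.* In each case we construct a coherent function that is not a gradient. For distinct indices modulo 3, let $\varepsilon_{ij}=1$ if $j=i+1$, and $\varepsilon_{ij}=-1$ otherwise.

*Triangle.* Every function on connections is coherent. Choose one that gives nonzero value to a directed cycle.

*Theta.* Give value $\varepsilon_{ij}$ to the connections from $P_i$ to $P_j$ at both ends, and zero to all other connections. An itinerary from a leg $e$ of $P_i$ to a leg $g$ of $P_j$ changes path at most twice. Its value is:

- $0$, if $i=j$;
- $\varepsilon_{ij}$, if $i\ne j$ and the two legs point toward different ends;
- $-2\varepsilon_{ij}$, if $i\ne j$ and they point toward the same end.

This is an antisymmetric function of $(e,g)$, so $t$ is coherent. Its twist is $6$, so it is not a gradient.

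*Pyramid.* Call the corners $1,2,3$ and the spokes $S_1,S_2,S_3$. Give value $\varepsilon_{ij}$ to the connection from $S_i$ to $S_j$ at the apex, and also to the connection from $S_i$ into the leg $ij$. Give value $-2\varepsilon_{ij}$ to each connection $ijk$ of the triangle, and zero to all other connections.

Crossing the triangle from $S_i$ to $S_j$ has value $\varepsilon_{ij}$, whether one side or two are used. An itinerary crosses it at most once. Thus the calculation for the theta covers all itineraries that begin and end on spokes. Two legs of the triangle can lie on a common itinerary only consecutively, and in only one order, so they impose no condition.

For a leg $ij$ of the triangle and a spoke leg $g$, let $k$ be the third corner, and define $r(ij,g)/\varepsilon_{ij}$ by the following table.

| Direction of $g$ | $g$ on $S_i$ | $g$ on $S_j$ | $g$ on $S_k$ |
|---|---|---|---|
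| Toward the apex | $2$ | $0$ | $-2$ |
| Away from the apex | $-1$ | $-3$ | $1$ |

An itinerary from $ij$ to $g$ heads for the apex along $S_j$ or, after $jk$, along $S_k$. It may then leave along another spoke. In each case its value is $r(ij,g)$. An itinerary from $g$ to $ij$ reaches the triangle along $S_i$ or $S_k$, possibly after arriving at the apex along another spoke. In each case its value is $-r(ij,g)$. Hence $t$ is coherent. It is not a gradient, since the cycle $1231$ has value $-6$.

*Winged triangle.* This network is obtained by contracting a spoke of length one in a pyramid whose other spokes are longer. Each of its itineraries becomes an itinerary of the pyramid after inserting a leg of that spoke where needed. Give each connection $(e,g)$ the value $r(e,g)$ that these two legs have in the pyramid. The resulting function is coherent, and the directed triangle still has value $-6$. ∎

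Every exceptional network has at most $n+2$ routes. This gives the following corollary.

**Corollary 6.** *Every 2-connected network with at least $n+3$ routes forces weights.*

**Example 2.** Add to Example 1 a second hub linked to $a$, $b$, and $c$. The network is a theta, so it still does not force weights. Now add a fourth airport linked to both hubs. The new network is 2-connected, has no triangle, and is not a theta. By Theorem 5, it forces weights.

## 6 The family of adjusted weighted flights rules

We now allow cut airports. A **branch** at $v$ is the subgraph induced by $v$ and one component of $G-v$. A branch is a **tree** if it has no cycle, a **ring** if it is a cycle, and **mixed** otherwise.

We partition the legs of $G$ into **zones** at $v$, as follows.

- A mixed branch is one zone.
- A ring has two zones, one for each orientation.
- A tree has two zones: the legs directed toward $v$, and the legs directed away from $v$.

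An itinerary that begins or ends at $v$ stays within one zone.

A **dead-end triangle** at $v$ is a triangle $\{v,a,c\}$ such that $a$ has exactly two routes in $G$, and deleting $a$ from its branch at $v$ leaves a tree or a cycle. We call $avc$ and $cva$ **dead-end connections**. The simplest instance is a pair of airports linked only to each other and to $v$.

An **adjustment** is a function $x$ on connections with the following properties at every airport $v$.

1. If $a$ and $c$ lie in the same branch at $v$, then $x(avc)=0$ unless $avc$ is a dead-end connection.
2. There is an antisymmetric function $x_v$ on pairs of zones such that $x(avc)=x_v(Z,Z')$ whenever $av\in Z$ and $vc\in Z'$ lie in different branches.

Given weights $w$ and an adjustment $x$, the **adjusted weighted flights rule** divides the price of an itinerary $e_1\cdots e_s$ in proportion to the numbers $w_{e_k}\exp x(e_1\cdots e_k)$. Thus a connection $avc$ multiplies the weights of all later legs by $\exp x(avc)$. These rules are exactly the rules $R^t$ in which $t$ is a gradient plus an adjustment.

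**Proposition 7.** *Every adjustment is coherent. Hence every adjusted weighted flights rule satisfies the four axioms.*

**Proof.** By linearity, we may treat each $x_v$ and each dead-end connection separately.

For $x_v$, put $r(e,g)=x_v(Z,Z')$ if $e\in Z$ and $g\in Z'$ lie in different branches at $v$, and $r(e,g)=0$ otherwise. An itinerary visits $v$ at most once, and its portions before and after $v$ each stay in one zone. Hence $r$ gives its value.

Now let $x$ equal one on a dead-end connection $avc$ and zero elsewhere. By mirror symmetry, assume that $a$ is the airport deleted in the definition. Let $B$ be its branch, and let $Z$ be the set of legs lying on itineraries of $B-a$ that begin with $vc$. An itinerary containing $avc$ must begin with $av$, and it ends with a leg of $Z$.

Conversely, suppose that an itinerary contains $av$ and some $g\in Z$. If $g$ came before $av$, it would point toward $c$ in the tree $B-\{a,v\}$, whereas the legs of $Z$ in this tree point away from $c$. So $g$ comes after $av$. Since $B-a$ is a tree or a cycle, the itinerary must leave $v$ by $vc$, and so it contains $avc$.

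Thus we can take $r(av,g)=1=-r(g,av)$ for $g\in Z$, and $r=0$ on all other pairs. ∎

Let $\ell_v$, $\rho_v$, and $k_v$ be the numbers of trees, rings, and mixed branches at $v$. Put $q_v=k_v+2\rho_v$, and let $\tau_v$ be the number of dead-end triangles at $v$. We now present our second main result.

**Theorem 8.** *Let $G$ have at least $n+3$ routes. A rule satisfies additivity, null airline, independence of other airlines, and ratio preservation if and only if it is an adjusted weighted flights rule. Moreover,*
$$\delta(G)=\sum_{v}\left[\frac{(q_v-1)(q_v-2)}{2}-\rho_v+\ell_v(\ell_v+2q_v-3)+2\tau_v\right].$$

**Proof.** By Propositions 1 and 7, the first statement follows if every coherent function is a gradient plus an adjustment. We obtain such a decomposition in a unique normal form, and then count its parameters.

We begin with two observations about a connected subgraph $H$ and an airport $v\in H$.

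First, every leg of $H$ lies on an itinerary in $H$ that begins or ends at $v$. To see this, take a shortest path from $v$ to the two ends of the leg.

Second, if $H$ contains a cycle, it has a *return leg* for $v$. This is a leg $e$, not incident to $v$, such that $H$ contains an itinerary from $v$ ending with $e$ and an itinerary to $v$ beginning with $e$. To find one, take a shortest path from $v$ to a cycle, and choose a leg of the cycle not incident to the end of that path. In particular, every zone of a ring or mixed branch at $v$ contains a return leg.

*Step 1: the normal form.* The number of routes minus the number of airports plus one is additive over blocks, and for $G$ it is at least four. Hence one of the following cases occurs.

- **Case A.** Exactly one block $K$ contains a cycle. Then Corollary 6 applies to $K$. The *main branch* at any airport is the branch containing $K$.
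- **Case B.** At least two blocks contain cycles. Choose an airport $o$ with two branches $B_1,B_2$ that contain cycles. Choose return legs $e_1,e_2$ for $o$ in these branches, and let $Z_1,Z_2$ be their zones. The *main branch* at $v\ne o$ is the branch containing $o$. There is no main branch at $o$.

A main branch at $v$ is mixed and contains no dead-end triangle at $v$. In Case A, this holds because it has at least three more routes than airports. In Case B, it holds because the branch contains a cycle avoiding $v$.

We call $t$ *normal* if $t(avc)=0$ whenever $a$ or $c$ lies in the main branch at $v$. In Case B we also require $t$ to vanish on the connections at $o$ between $Z_1$ and any zone outside $B_1$, and between $Z_2$ and any zone of $B_1$, in either order.

*Step 2: every coherent $t$ becomes normal after subtracting a gradient.*

In Case A, first use Corollary 6 to make $t$ vanish on $K$. For each $v\in K$, choose a return leg $e_v$ in $K$. Put $\varphi=0$ on $K$, and $\varphi(g)=r(e_v,g)$ for every leg $g$ in a non-main branch at $v$. The two observations show that $e_v$ and $g$ lie on a common itinerary.

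After subtracting the gradient of $\varphi$, we have $r(e_v,g)=0$ for all these legs. An itinerary in a non-main branch with an end at $v$ extends through $K$ to $e_v$, and all connections of the extension now vanish. By Proposition 2(b) and its mirror, applied to $K$, all connections at $v$ between $K$ and the other branches vanish.

In Case B, put
$$\varphi(g)=r(e_1,g)\ \text{ for } g\notin B_1,\qquad \varphi(g)=r(e_1,e_2)+r(e_2,g)\ \text{ for } g\in B_1 .$$
Then $\varphi(e_1)=0$ and $\varphi(e_2)=r(e_1,e_2)$. After subtracting this gradient, $r(e_1,g)=0$ outside $B_1$ and $r(e_2,g)=0$ on $B_1$. Every itinerary with an end at $o$ extends to $e_2$ if it lies in $B_1$, and to $e_1$ otherwise. So its connections vanish.

For $c\notin B_1$, the itineraries $e_1\cdots oc$ and $co\cdots e_1$ have value zero, so their connections at $o$ vanish. The same holds for $c\in B_1$ and $e_2$. These are all the required connections at $o$ when $B_1$ and $B_2$ are rings. For a mixed branch, Proposition 2(b) and its mirror give the remaining ones.

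Finally, let $b\notin K$ in Case A, or $b\ne o$ in Case B. Suppose that $a$ or $c$ lies in the main branch at $b$. Take a shortest path in $G-b$ from $K$, or from $o$, to $\{a,c\}$. Together with $abc$, it forms one of the itineraries just considered. Hence $t(abc)=0$.

*Step 3: a normal coherent $t$ is an adjustment.* Connections involving a main branch vanish, so we only need to consider the other branches. Let $B$ be a non-main branch at $v$. For every $b\in B-v$, the airport $v$ lies in the main branch at $b$. Normality therefore gives the following fact.

> $(*)$ All connections of an itinerary in $B$ that begins or ends at $v$ vanish.

Suppose first that $a$ and $c$ lie in different non-main branches at $v$. Then $t(avc)$ depends only on the zones of $av$ and $vc$. For a mixed branch, this follows from $(*)$, Proposition 2(b), and its mirror. In a tree or a ring, each zone has at most one leg entering $v$ and at most one leaving it.

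If connections between two zones occur in both orders, neither zone belongs to a tree. Take return legs $e,g$ in these zones. By $(*)$, the two connection values are $r(e,g)$ and $r(g,e)$, so they are opposite. This proves property 2.

Now let $a$ and $c$ lie in the same non-main branch $B$. If $B-v$ has a path of length at least two between them, then $avc$ lies on a cycle of length at least four. The other connections of this cycle vanish by $(*)$, so $t(avc)=0$. We may therefore assume that the route $\{a,c\}$ is the only path between them in $B-v$.

If $a$ and $c$ have further neighbors $a'$ and $c'$ in $B-v$, then $a'\ne c'$. Compare the itineraries $a'avcc'$ and $a'acc'$. Every connection in them other than $avc$ vanishes, by $(*)$ applied to $a'av$, $vcc'$, $a'acv$, and $vacc'$. Hence $t(avc)=0$.

By mirror symmetry, we may now assume that $a$ has exactly two routes. If $B-a$ is a tree or a cycle, then $avc$ is a dead-end connection. Otherwise there are two possibilities.

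- The airport $v$ has a neighbor $y\ne c$ in $B-a$. Proposition 2(b), applied to $B-a$, gives $t(avc)=t(avy)$. The latter is zero, because $B-v$ contains a path $y\cdots ca$ of length at least two.
- The only neighbor of $v$ in $B-a$ is $c$. Take a return leg $e$ for $v$ in $B-a$. By $(*)$, the itinerary $avc\cdots e$ has value $t(avc)$, and the itinerary $e\cdots cav$ has value zero. They have the same end legs in opposite order, so $t(avc)=0$.

This proves property 1, and hence the first statement of the theorem.

*Step 4: a normal gradient is zero.* Suppose that the gradient of $\varphi$ is normal.

In Case A, choose $v\in K$ with at least three neighbors in $K$. We have $\varphi(av)=\varphi(vc)$ for every connection with $a$ or $c$ in $K$. Hence $\varphi$ is constant on the legs incident to $v$. By normality, it is also constant along every itinerary with an end at $v$. These itineraries cover $E$.

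In Case B, every leg outside $B_1$ shares with $e_1$ an itinerary whose connections all vanish. The same holds for every leg of $B_1$ and $e_2$. In both cases $\varphi$ is constant.

*Step 5: counting.* By Proposition 7 and Steps 2–4, $\delta(G)$ is the dimension of the space of normal adjustments.

Let $\Gamma_v$ be the graph whose vertices are the zones at $v$. Two zones of different branches are adjacent if some connection at $v$ leads from one to the other. This graph has $q_v+2\ell_v$ vertices and
$$\binom{q_v}{2}-\rho_v+2q_v\ell_v+\ell_v(\ell_v-1)$$
edges. An adjustment at $v$ consists of one free number for each edge of $\Gamma_v$ and one for each of the $2\tau_v$ dead-end connections.

Normality sets to zero exactly the numbers on a spanning tree of $\Gamma_v$. If $v$ has a main branch, this tree is the star centered at its zone. At $o$, it is the star centered at $Z_1$, together with the edge from $Z_2$ to the other zone of $B_1$ when $B_1$ is a ring. Subtracting the $q_v+2\ell_v-1$ edges of this tree and summing over $v$ gives the formula. ∎

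When $m\ge n+3$, an adjustment vanishes at every airport that is not a cut airport. Thus any rule satisfying the axioms agrees with a single weighted flights rule on all itineraries that make no connection at a cut airport. The next corollary says when this agreement is guaranteed on every itinerary.

**Corollary 9.** *A network with at least $n+3$ routes forces weights if and only if it has no dead-end triangle and the removal of any one airport leaves at most two components.*

**Proof.** By Step 5, $\delta(G)=0$ if and only if every $\tau_v$ is zero and every $\Gamma_v$ is a tree.

If $v$ has at most two branches, one of them is mixed, because $m\ge n+3$. Then $\Gamma_v$ is a star. If $v$ has at least three branches, choose a zone in a branch containing a cycle, a zone with a leg entering $v$ in a second branch, and a zone with a leg leaving $v$ in a third. They form a triangle in $\Gamma_v$. ∎

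The bound $n+3$ cannot be lowered in Corollary 6, Theorem 8, or Corollary 9. The complete network on four airports has $n+2$ routes, no cut airport, and no dead-end triangle, so its only adjustment is zero. However, it is a pyramid, and so it does not force weights.

**Example 3.** Take a 2-connected core with at least three more routes than airports. Attach $\ell_v$ regional airports to each core airport $v$, each by a single route. Theorem 8 gives
$$\delta(G)=\sum_v\ell_v(\ell_v-1).$$
The price of a trip between two regional airports of the same hub may be split in any positive proportions, chosen separately for each ordered pair. All other tickets must be prorated by one weight system.

For the remaining sparse networks, those with a cut airport and $m\le n+2$, we do not give a closed formula. They can be handled by direct computation.

**Corollary 10.** *For every network $G$, the number $\delta(G)$ can be computed in polynomial time.*

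**Proof.** If $m\ge n+3$, use Theorem 8. Otherwise the binary cycle space has at most eight elements. The symmetric difference of two paths with the same ends belongs to this space, so there are at most $8n^2$ itineraries, and they can be listed. Coherence is then a linear system of polynomial size, and $\delta(G)$ is found by Gaussian elimination. ∎

## 7 Short itineraries

So far itineraries may have any length. In the last network of Example 2 they have at most four legs, so four legs can be enough to force weights at a hub. We now show that three are not.

**Proposition 11.** *Restrict the domain to problems in which every itinerary has at most three legs. If some airport has at least three routes, there is a rule satisfying the four axioms that is not a weighted flights rule.*

**Proof.** Let $z$ be an antisymmetric function on pairs of airports, and put $t(avc)=z(a,c)$.

An itinerary with at most three legs is determined by its first and last legs. Two distinct legs occur in both orders only in a pair of itineraries $abcd$ and $cdab$. Their values are $z(a,c)+z(b,d)$ and $z(c,a)+z(d,b)$, which are opposite. Thus $t$ is coherent on the restricted domain, and $R^t$ satisfies the axioms there, as in Proposition 1.

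Let $a,b,c$ be neighbors of $v$, and choose $z(a,b)=z(b,c)=z(c,a)=1$. Then $\eta_v(a,b,c)=6$, so $t$ is not a gradient. ∎

## 8 Conclusions

We have studied how the axiomatic support for weighted proration depends on the route map, when routes are two-way and passengers do not revisit airports. On networks with at least $n+3$ routes, the four axioms yield a weight system, and any further freedom lies in connections at cut airports. On a core with regional spokes, as in Example 3, applying the same weights to trips between two spokes of one hub needs a justification beyond these axioms.

The following table collects the results.

| Network or domain | Weights forced? | Result |
|---|---|---|
| No cut airport, not exceptional | Yes | Theorem 5 |
| Triangle, theta, pyramid, or winged triangle | No | Theorem 5 |
| $m\ge n+3$, at most two branches at each airport, no dead-end triangle | Yes | Corollary 9 |
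| Any other network with $m\ge n+3$ | No | Theorem 8, Corollary 9 |
| A cut airport and $m\le n+2$ | Decidable in polynomial time | Corollary 10 |
| At most three legs, some airport with at least three routes | No | Proposition 11 |

We leave two questions open. One is the corresponding classification when some routes are flown in only one direction. The other is the classification when itineraries are limited to a fixed number of legs greater than three.
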